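\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Mf}{\mathcal{M}_{\rm free}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Distance-Optimal Path Planning for Translating Tethered Robots and Teams in Planar Environments: Workspace Convexity up to a Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the workspace convexity theorem of Yang, Xiong and Wang from one circular robot, tethered at its centre, to robots of other shapes and to teams. The robots translate with fixed headings in a bounded planar environment. Tethers are taut, and only obstacles obstruct robots and tethers. For a connected footprint, let $r$ be the distance from the attachment point to its boundary, and let $R$ be the largest distance from that point measured inside the footprint.

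We prove that all robots can follow their own untethered shortest homotopic paths, without reversing, while each tether exceeds the larger of its initial and final lengths by at most the following slack: (a) $R-r$ for a tether to a fixed base, (b) $(R_i-r_i)+(R_j-r_j)$ for a tether between two initially disjoint robots that lies on no cycle of tethers, and (c) $R_i+R_j$ for a tether on a cycle. The slack does not depend on the obstacles or on the size of the team. Bound (a) is attained for every star-shaped footprint, bound (b) for every pair of them with suitable headings, and bound (c) on every cycle of centred discs. In particular, a team of centred discs has a convex workspace in every environment exactly when its tether graph is a forest, provided each tether is at least as long as the sum of the radii it joins. For one robot with any connected footprint of finite $R$, the reachable part of the workspace is convex with no slack.
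\end{abstract}

\begin{IEEEkeywords}
Tethered Path Planning, Workspace Convexity, Tethered Robot Teams, Fr\'echet Distance
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{tether} constrains a robot at every instant of its motion, and the length of tether in use depends on how the robot has passed the obstacles. Planning becomes much simpler when the constraint can be checked at the two ends of the motion only. One may then shorten the path as if there were no tether.

Yang, Xiong and Wang~\cite[Thm.~22]{Yang} established this property, which they call \textit{workspace convexity}, for one circular robot whose centre is tied to a fixed base. Teshnizi and Shell~\cite[Thm.~2]{Teshnizi} established it for two point robots tied to each other. Neither theorem covers a rectangular robot, an off-centre attachment, or two discs joined by a cable. The difficulty is that a robot of positive size turns around inflated obstacles, whereas its tether turns around the true ones. The tether length is then not a convex function along a shortest path. Even for a disc it can first grow and then stay constant, as the robot begins to circle a thin pole.

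In this paper we bound the extra tether that these systems need. The robots translate, and contacts among robots and tethers are not modelled. Each connected footprint enters only through its inradius $r$ and its reach $R$, both measured from the attachment point (Definition~\ref{def:footprint}). Write $\delta=R-r$, and let $m$ be the larger of the initial and final lengths of a tether. The results are as follows.
\begin{enumerate}
\item For one robot tied to a base, the shortest homotopic path uses at most $m+\delta$ of tether. It also uses the least tether among all homotopic collision-free paths, so the reachable workspace is convex (Theorem~\ref{thm:single}). The theorem of~\cite{Yang} is the case $\delta=0$.
\item For any finite team, the individual shortest paths can be timed so that all tethers obey the following bounds at once (Theorem~\ref{thm:team}, the main result). A tether between robots $i$ and $j$ uses at most $\max\{m,r_i+r_j\}+\delta_i+\delta_j$ if it lies on no cycle, and at most $m+R_i+R_j$ otherwise. The inequality $m\ge r_i+r_j$ is automatic when the two robots are disjoint at the start. Thus chains and trees of such centred discs need no slack, even if their radii differ.
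\item The bound for a base tether is attained for every star-shaped footprint. The bound for a tether on no cycle is attained for every pair of star-shaped footprints with suitable headings. The bound for cycles is attained on every cycle of centred discs, where any smaller slack can make the task infeasible (Theorems~\ref{thm:sharp1}--\ref{thm:sharp3}).
\end{enumerate}

The key step ties each corner of a shortest path to an obstacle by a curve of length about $R$ or less. Once the environment is cut along these curves, the path becomes the shortest path of a \textit{point}. It can then be compared with an explicit alternative path, which need not be collision-free for the real robot.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:curv} describes the geometry of the configuration space. Section~\ref{sec:convex} proves the upper bounds, and Section~\ref{sec:solutions} applies them to planning. Section~\ref{sec:examples} gives the extremal examples, and Section~\ref{sec:conclusion} concludes.

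\section{Related Works}\label{sec:related}

\subsection{One Robot Tethered to a Base}
Xavier~\cite{Xavier} gave a polynomial algorithm for polygonal environments. Kim, Bhattacharya and Kumar~\cite{Kim} search a grid augmented with homotopy classes. Salzman and Halperin~\cite{Salzman} replace the grid by a visibility graph and compute optimal paths for translating polygonal robots. Their use of that graph is close in spirit to the polygonal case of Theorem~\ref{thm:single}(b).

The closest result is the convexity theorem for a centred disc in~\cite{Yang}, which is used there to reduce several planning problems to untethered path shortening. Liu et al.~\cite{Liu} later proved a convexity property of the tether length in a model where the robot and the tether share the same free space. Battocletti, Boskos and De Schutter model the configuration space by the universal cover~\cite{BattoclettiCover}, and also study entanglement of tethers that are not taut~\cite{BattoclettiSlack}. We know of no earlier sharp bound on the excess tether of a non-circular robot.

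\subsection{Robots Tethered to Each Other}
Teshnizi and Shell~\cite{Teshnizi} consider two point robots among polygons. They show that the cable length is convex when both robots follow shortest homotopic paths with a common parameter. Theorem~\ref{thm:team} contains the resulting bound by the end lengths. To our knowledge it is the first such theorem for mutually tethered robots of positive size. Models in which tethers and robots push against each other, such as that of Hert and Lumelsky~\cite{Hert}, are outside our scope.

\subsection{Shortest Homotopic Paths and Fr\'echet Distance}
Several tools below are borrowed. The universal cover was used for shortest homotopic paths by Hershberger and Snoeyink~\cite{Hershberger}. Simply connected flat regions are known to have nonpositive curvature~\cite{BH,Bishop}. The shortest tether that lets two given paths be traversed is a Fr\'echet distance~\cite{Alt}, and its homotopic version among obstacles was studied by Chambers et al.~\cite{Chambers}. Buchin, Buchin and Wenk~\cite{Buchin} showed that straight shortcuts do not increase the Fr\'echet distance to a segment. Lemma~\ref{lem:shortcut} adapts their principle. The new ingredients are the cutting construction in Lemmas~\ref{lem:forest} and~\ref{lem:polygonal}, its use for teams, and the extremal examples.

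\section{Problem Modelling}\label{sec:model}
The following assumptions hold throughout.
\begin{enumerate}
\item The obstacle-free region $\Mf\subset\mathbb{R}^2$ is bounded, open and connected. Its boundary is arbitrary. Isolated obstacle points, called \textit{poles}, are allowed.
\item There are finitely many robots. Each can translate in any direction and keeps a fixed heading.
\item All tethers of a robot are attached at one point of it.
\item Tethers are taut and have no thickness. They may touch obstacles but cannot cross them.
\item Only obstacles obstruct. Robot--robot, robot--tether and tether--tether contacts are ignored.
\end{enumerate}

\subsection{Terminologies and Notations}
Paths are rectifiable and are defined on $[0,1]$. As in~\cite{Yang}, $g(\omega)$ is the length of $\omega$ and $*$ is concatenation. Shortest paths are parametrised with constant speed.

\begin{definition}
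(Lifted Environment) Let $\Mt$ be the universal cover of $\Mf$, with the length metric $d$ lifted from the plane. Let $X$ be its metric completion.
\end{definition}

A tether lifts to a curve in $X$, and its taut length is the distance between the ends of that curve. Deck transformations of $\Mt$ extend to isometries of $X$.

\begin{definition}\label{def:footprint}
(Footprint) A footprint is a bounded connected open set $K\subset\mathbb{R}^2$ containing the attachment point $0$. Its inradius $r$ is the distance from $0$ to $\partial K$. Its reach is
\begin{equation}
R=\sup_{k\in K}\ \inf\{g(\kappa):\kappa\text{ joins $0$ to $k$ in }K\},
\end{equation}
which is assumed finite. We put $\delta=R-r$. The footprint is star-shaped if it is given in polar coordinates by $u<\rho(\theta)$ for a continuous positive function $\rho$.
\end{definition}

Every convex footprint is star-shaped. For a star-shaped footprint, $r=\min\rho$ and $R=\max\rho$. We have $\delta=0$ exactly when $K$ is a disc centred at the attachment point, which we call a \textit{centred disc}.

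\begin{definition}
(Collision-Free) The collision-free positions of a robot form the compact set
\begin{equation}
\mathcal{C}=\{p:p+K\subset\Mf\}.
\end{equation}
A point or path in $\Mt$ is collision-free if it projects into $\mathcal{C}$. We also admit point robots. For them $r=R=\delta=0$, and all of $X$ is collision-free.
\end{definition}

\begin{definition}
(Configuration) A configuration $x=(x_i)$ assigns a collision-free point $x_i\in X$ to each robot. A motion assigns a collision-free path to each robot. The length of a tether $e$ is
\begin{equation}
\ell_e(x)=
\begin{cases}
d(q_e,x_i), & e\text{ ties $i$ to a base},\\
d(x_i,h_ex_j), & e\text{ ties $i$ to $j\neq i$}.
\end{cases}
\end{equation}
Here $q_e\in\Mt$ is a lifted base point and $h_e$ is a deck transformation. Both are fixed by lifting the initial layout of the tethers.
\end{definition}

For one robot tied to a base, a configuration is a position together with a homotopy class of the tether, as in~\cite{Yang}. In general, giving the lifted start and goal amounts to giving the homotopy class of each robot's path.

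\begin{definition}
(Tether Graph) The tether graph $G$ has the robots as vertices and the robot--robot tethers as edges. Two parallel edges form a cycle. A bridge is an edge on no cycle. Base tethers are not edges of $G$, and a robot may have any finite number of them.
\end{definition}

If $a_i$ and $b_i$ are joined by a collision-free path, there is a unique shortest one, denoted by $\beta_i$ (Lemma~\ref{lem:approx}). It is the output of untethered path shortening.

\begin{definition}
(Direct Motion) A timing is a continuous nondecreasing map of $[0,1]$ onto itself. A direct motion from $a$ to $b$ is a motion $(\beta_i\circ\varphi_i)$ in which every $\varphi_i$ is a timing.
\end{definition}

\begin{definition}
(Workspace and Convexity) Each tether has a limit $L_e$. A configuration is admissible if $\ell_e\le L_e$ for all $e$, and a motion is admissible if all its configurations are. The workspace is the set of admissible configurations. A set of configurations is convex if any two of its members that are joined by some motion are joined by a direct motion within the set.
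\end{definition}

For one robot the timing is irrelevant, and this is the convexity of~\cite{Yang}.

\subsection{Problem Statement}

\begin{problem}\label{prob:single}
(Reconfiguration of One Robot) A robot is tied to one base. Given two admissible configurations joined by a motion, find a shortest admissible motion between them, or report that there is none.
\end{problem}

\begin{problem}\label{prob:team}
(Reconfiguration of a Team) Given two admissible configurations of a team that are joined by a motion, find an admissible motion between them of least cost. The cost may be any function of the robots' path lengths that is nondecreasing in each, such as their sum or their maximum.
\end{problem}

\section{Nonpositive Curvature of the Configuration Space}\label{sec:curv}

We use the following facts about CAT(0) spaces from~\cite{BH}.
\begin{enumerate}
\item[(F1)] Consider a simply connected complex of Euclidean triangles and segments, with finitely many shapes. It is CAT(0) if every simple loop in the link of a vertex has length at least $2\pi$. A polygonal path in it is a local geodesic exactly when its two directions at each break point have link distance at least $\pi$ (Chapters I.5, I.7 and II.5).
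\item[(F2)] In a CAT(0) space two points $x,y$ are joined by a unique geodesic $[x,y]$, and local geodesics are geodesics. For geodesics $\gamma,\gamma'$, the function $d(\gamma(t),\gamma'(t))$ is convex (II.1.4 and II.2.2).
\item[(F3)] A complete length space is CAT(0) exactly when it satisfies the CAT(0) four-point condition. This condition is preserved under limits of the six distances (II.1.11 and II.3.9).
\end{enumerate}
For $\gamma=[a,b]$, the CAT(0) inequality reads
\[
d(x,\gamma(t))^2\le(1-t)d(x,a)^2+t\,d(x,b)^2-t(1-t)g(\gamma)^2 .
\]
Taking $x=\omega(t)$ for a constant-speed path $\omega$ from $a$ to $b$ gives
\begin{equation}\label{eq:stable}
d(\omega(t),\gamma(t))^2\le\tfrac14\big(g(\omega)^2-g(\gamma)^2\big).
\end{equation}

\subsection{Polygonal Scenes}

\begin{definition}
(Polygonal Scene) A polygonal scene is a pair $(P,K)$. Here $P\subset\mathbb{R}^2$ is a compact connected surface with polygonal boundary, and $K$ is a footprint that is a finite union of open convex polygons. Let $Z$ be the universal cover of $P$, with its length metric. A point of $Z$ is free if its projection $p$ satisfies $p+K\subset\inte P$.
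\end{definition}

By (F1), $Z$ is CAT(0). The free positions in $P$ form a compact polyhedron. Hence the free points form a subcomplex of a suitable lifted triangulation of $Z$. They have distance at least $r$ from $\partial Z$.

\begin{lemma}\label{lem:escape}
In a polygonal scene, let $R'>R$. Every non-free point of $Z$ is joined to $\partial Z$ by a polygonal path of non-free points that has length less than $R'$ and meets $\partial Z$ only at its end. Every component of the free set is CAT(0) in its own length metric.
\end{lemma}
\begin{proof}
Let $p$ be the projection of a non-free point. Then $o=p+k\notin\inte P$ for some $k\in K$. Choose a polygonal path $\kappa$ in $K$ from $k$ to $0$ with $g(\kappa)<R'$. The path $o-\kappa$ runs from $p$ to $o$. At each of its points the robot covers $o$, so none of them is free. Stop this path at its first point on $\partial P$ and lift it.

Now let $Y$ be a component of the free set. The interior of $Z$ is homeomorphic to the plane, so a simple closed polygon in $Y$ bounds a compact disc in $\inte Z$. A non-free point in the disc could be joined to $\partial Z$ without meeting the polygon, which is impossible. The disc therefore lies in $Y$, and $Y$ is simply connected. Its links are subgraphs of a circle of length $2\pi$, so (F1) applies.
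\end{proof}

\subsection{Arbitrary Environments and Footprints}

Exhaust $\Mf$ by compact connected polygonal surfaces, and fill every hole that contains no obstacle point. After passing to a subsequence we obtain $P_1\subset P_2\subset\cdots\subset\Mf$, whose interiors cover $\Mf$. Let $Z_n$ be the component of the preimage of $P_n$ that contains a fixed point of $\Mt$ above $P_1$. Let $d_n$ be its length metric.

\begin{lemma}\label{lem:X}
$Z_n$ is the universal cover of $P_n$, the metrics $d_n$ decrease pointwise to $d$, and $X$ is CAT(0).
\end{lemma}
\begin{proof}
Remove from the plane one obstacle point in each hole of $P_n$. The resulting set contains $\Mf$ and deformation retracts onto $P_n$. So $\pi_1(P_n)\to\pi_1(\Mf)$ is injective, and $Z_n$ is simply connected. Each path in $\Mt$ lies in $Z_n$ for all large $n$, which gives $d_n\downarrow d$. The four-point condition passes from the $Z_n$ to $\Mt$ and then to $X$. Now apply (F3).
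\end{proof}

\begin{lemma}\label{lem:approx}
If $a,b\in X$ are joined by a collision-free path of a robot, there is a unique shortest such path $\beta$. Suppose further that the robot has footprint $K$ and that $R'>R$. After passing to a subsequence of the $P_n$, there are polygonal scenes $(P_n,K_n)$ with the following properties.
\begin{enumerate}
\item The reach of $K_n$ is at most $R'$, and its inradius $r_n$ tends to $r$.
\item Every collision-free path from $a$ lies in the free component $Y_n\subset Z_n$ that contains $a$.
\item The geodesics $\beta_n$ of $Y_n$ from $a$ to $b$ converge uniformly to $\beta$ in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a point robot, $\beta=[a,b]$ by Lemma~\ref{lem:X}. Otherwise, for each $k\in K$ choose a polygonal path $\kappa$ in $K$ from $0$ to $k$ with $g(\kappa)<R'$. Choose an open square $S$ centred at $0$ such that $\kappa+\overline S\subset K$ and $g(\kappa)+\operatorname{diam}S<R'$. Countably many of the sets $\kappa+S$ cover $K$. Let $K_n$ be the union of the first $n$ of them. Every compact subset of $K$ lies in $K_n$ for large $n$, and property 1 follows.

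The set $\mathcal{C}+\overline{K_n}$ is a compact subset of $\Mf$. Pass to a subsequence of the $P_n$ such that this set lies in $\inte P_n$ and $a\in Z_1$. This gives property 2.

Let $\ell$ be the infimum of the lengths of collision-free paths from $a$ to $b$. Then $g(\beta_n)\le\ell$. The projections of the $\beta_n$ stay at distance at least $r_1>0$ from the obstacles. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence whose projections converge uniformly in $\Mf$. The lifts starting at $a$ then converge uniformly too.

Any such limit is collision-free. Indeed, suppose that $p_n\to p$ and $p_n+K_n\subset\Mf$, and let $k\in K$. For large $n$ we have $k+p-p_n\in K_n$, and hence $p+k\in\Mf$. Lower semicontinuity of length now shows that $\ell$ is attained and that $g(\beta_n)\to\ell$.

Let $\beta$ be any minimiser. Inequality~\eqref{eq:stable} in $Y_n$, whose metric is at least $d$, shows that $\beta_n\to\beta$ uniformly. This proves property 3 and uniqueness.
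\end{proof}

\section{Convexity of the Workspace up to a Slack}\label{sec:convex}

The Fr\'echet distance between two paths in a metric space is
\begin{equation}
D(\omega,\eta)=\min_{\varphi,\psi}\ \max_{t}\ d\big(\omega(\varphi(t)),\eta(\psi(t))\big),
\end{equation}
where $\varphi$ and $\psi$ range over timings. The minimum exists by the Arzel\`a--Ascoli theorem, because one may assume $\varphi(t)+\psi(t)=2t$. As usual, $D$ satisfies the triangle inequality, is unchanged by retiming, and is continuous under uniform convergence. If $\eta$ is a constant $q$, then $D(\omega,\eta)=\max_t d(q,\omega(t))$.

We first bound the Fréchet distance between a robot's shortest path and an arbitrary geodesic. All upper bounds will follow from this estimate.

\subsection{Construction of an Alternative Path}

In this subsection we fix a polygonal scene, and $d$ and $D$ refer to $Z$. Triangulations are locally finite and have finitely many shapes. A \textit{piece} of $Z$ is a CAT(0) complex obtained from a triangulation of $Z$, either by taking a subcomplex or by cutting along finitely many edges. A path in a piece is regarded as a path in $Z$ when $D$ is measured.

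\begin{lemma}\label{lem:shortcut}
Let $\omega$ be a path in a piece $Y$, and let $\beta$ be the geodesic of $Y$ with the same ends. Then $D(\beta,\eta)\le D(\omega,\eta)$ for every geodesic $\eta$ of $Z$.
\end{lemma}
\begin{proof}
Put $\lambda=D(\omega,\eta)$. Among the paths in $Y$ with these ends and with $D(\cdot,\eta)\le\lambda$, let $\omega^*$ be a shortest one. It exists because closed balls in $Y$ are compact.

Call a path in $Y$ straight if its projection traverses a line segment monotonically. A straight path is a geodesic of both $Y$ and $Z$. Suppose two points of $\omega^*$ are joined by a straight path $\sigma$, possibly constant. Optimal timings match these points to the ends of a subpath $\eta'$ of $\eta$. By (F2), traversing $\sigma$ and $\eta'$ at constant speeds keeps their distance at most $\lambda$. So replacing the part of $\omega^*$ between the two points by $\sigma$ preserves $D\le\lambda$. By minimality, that part is $\sigma$ itself.

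Apply this to the first and last points of $\omega^*$ in each of the finitely many cells that it meets. It follows that $\omega^*$ is a simple polygonal path. If its two directions at a break point had link distance less than $\pi$, they would bound a flat sector in $Y$. A short chord of the sector would be a straight shortcut, which is impossible. Thus $\omega^*$ is a local geodesic of $Y$, and $\omega^*=\beta$.
\end{proof}

We next place the robot's shortest path in a piece that is much larger than the free set. A \textit{corner} of a simple polygonal path in $\inte Z$ is a break point where its edges form an angle $\theta\in(0,\pi)$. We call this angle the inner angle.

\begin{lemma}\label{lem:forest}
Let $\beta$ be a geodesic of a free component, and let $R'>R$. There is a finite polygonal forest $T\subset Z$ with the following properties.
\begin{enumerate}
\item Each tree of $T$ meets $\partial Z$ in exactly one point, its root. Each point of the tree is joined to the root by a tree path of length less than $R'$.
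\item $T$ meets $\beta$ only at corners of $\beta$.
\item Cutting $Z$ along $T$ gives a piece $Z_T$ in which $\beta$ is a geodesic.
\end{enumerate}
\end{lemma}
\begin{proof}
The path $\beta$ is simple and polygonal. If it has no corner, take $T$ empty. Otherwise let $v$ be a corner. No short chord across the inner angle is free, since it would shorten $\beta$. So the open inner angle contains non-free points $z$ arbitrarily close to $v$. Choose $z$ so close that $[v,z]$ meets $\beta$ only at $v$ and $d(v,z)<R'-R$. Continue from $z$ to $\partial Z$ by Lemma~\ref{lem:escape}, applied with $R'-d(v,z)$. This gives a path from $v$ to $\partial Z$ of length less than $R'$. Its part after $z$ is non-free, and therefore misses $\beta$.

The union of these paths over all corners is a finite polygonal graph $\Gamma$. Each corner has degree one in $\Gamma$, and its edge enters the inner angle. At each vertex of $\Gamma$ not on $\partial Z$, select the first edge of a shortest path in $\Gamma$ to $\partial Z$. Let $T$ be the union of the paths obtained by following selected edges from the corners. These are shortest paths to $\partial Z$ in $\Gamma$, and two of them coincide once they meet. Hence $T$ is a forest with properties 1 and 2.

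Cut the edges of $T$ one at a time, working outwards from the roots. Each cut is a slit from the current boundary to an interior point. So $Z_T$ is still a simply connected surface with boundary. Its interior is flat, and it is CAT(0) by (F1).

Each corner is the tip of a slit, so $\beta$ remains a path in $Z_T$. The slit runs into the inner angle $\theta$. The link distance between the two directions of $\beta$ at that corner is therefore $2\pi-\theta>\pi$. Hence $\beta$ is a local geodesic of $Z_T$, and thus a geodesic.
\end{proof}

\begin{lemma}\label{lem:polygonal}
Let $\beta$ be a geodesic of a free component from $a$ to $b$. Let $\eta=[q_0,q_1]$ be a geodesic of $Z$, and put $m=\max\{d(a,q_0),d(b,q_1)\}$. Then
\begin{equation}
D(\beta,\eta)\le\max\{m,r\}+R-r .
\end{equation}
If $q_0=q_1$, then $D(\beta,\eta)\le m+R-r$.
\end{lemma}
\begin{proof}
Fix $R'>R$ and take $T$ from Lemma~\ref{lem:forest}. Put $\Lambda=\max\{m,r\}+R'-r$, or $\Lambda=m+R'-r$ if $q_0=q_1$. Consider the path
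\begin{equation}
\omega_0=[a,q_0]*\eta*[q_1,b]
\end{equation}
in $Z$, with the middle part omitted if $q_0=q_1$. As a point $w$ traverses $\omega_0$, let its partner $\hat w$ traverse $\eta$. The partner waits at $q_0$ during the first part, equals $w$ during the second, and waits at $q_1$ during the third. We claim that at all times
\begin{equation}\label{eq:budget}
d(w,\hat w)+\max\{0,\ R'-d(w,\partial Z)\}\le\Lambda .
\end{equation}
On the middle part the left side is at most $R'$, and $R'\le\Lambda$ whenever that part is present. On the first part, $a$ is free, so $d(w,\partial Z)\ge r-d(a,w)$. The left side is then at most
\[
d(w,q_0)+d(a,w)+R'-r=d(a,q_0)+R'-r\le\Lambda .
\]
The third part is symmetric. This proves~\eqref{eq:budget}.

Let $\varepsilon>0$. The ends $a,b$ lie in $\inte Z\setminus T$. Keeping them and the partners fixed, move each point of $\omega_0$ by at most $\varepsilon$ to put the path in general position. That is, it becomes a polygonal path in $\inte Z$ that meets $T$ at finitely many times, transversally and away from the vertices of $T$. Now~\eqref{eq:budget} holds with $\Lambda+2\varepsilon$.

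Consider a crossing $w$. Let $T_w$ be the set of points of $T$ whose tree path to the root passes through $w$. This is a compact tree in $\inte Z$. Property 1 of Lemma~\ref{lem:forest} gives
\[
d(v,w)+d(w,\partial Z)<R'\qquad(v\in T_w).
\]
Hence every point of $T_w$ is within $\Lambda+2\varepsilon$ of $\hat w$.

A sufficiently thin polygonal regular neighbourhood of $T_w$ is a disc. Its boundary meets $T$ in just one point, on the edge from $w$ towards the root. Replace the short passage of the path through this disc at $w$ by the boundary arc that avoids that point. If the disc is thin enough, the arc is within $\varepsilon$ of $T_w$, and the partner stays within $\varepsilon$ of $\hat w$ during the replaced passage.

Do this at every crossing. The resulting path $\omega$ avoids $T$, so it is a path from $a$ to $b$ in $Z_T$. It satisfies $D(\omega,\eta)\le\Lambda+4\varepsilon$. Since $\beta$ is the geodesic of $Z_T$, Lemma~\ref{lem:shortcut} gives $D(\beta,\eta)\le\Lambda+4\varepsilon$. Let $\varepsilon\to0$ and then $R'\to R$.
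\end{proof}

\subsection{Proof of Convexity for One Robot}

From here on $d$ and $D$ refer to $X$, and the environment and the footprints are arbitrary.

\begin{theorem}\label{thm:escort}
Let $\beta$ be the shortest collision-free path of a robot from $a$ to $b$. Let $\eta=[q_0,q_1]$ be a geodesic of $X$, and put $m=\max\{d(a,q_0),d(b,q_1)\}$. Then
\begin{equation}
D(\beta,\eta)\le\max\{m,r\}+\delta .
\end{equation}
If $q_0=q_1$, then $D(\beta,\eta)\le m+\delta$.
\end{theorem}
\begin{proof}
For a point robot this follows from (F2). Otherwise fix $R'>R$ and use the scenes of Lemma~\ref{lem:approx}. By (F2), geodesics depend continuously on their ends, so we may assume $q_0,q_1\in\Mt$. For large $n$, let $\eta_n$ be the geodesic of $Z_n$ from $q_0$ to $q_1$. Its length tends to $g(\eta)$, so $\eta_n\to\eta$ uniformly by~\eqref{eq:stable}. Since $d\le d_n$, Lemma~\ref{lem:polygonal} gives
\[
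D(\beta_n,\eta_n)\le\max\{d_n(a,q_0),d_n(b,q_1),r_n\}+R'-r_n .
\]
If $q_0=q_1$, the term $r_n$ can be dropped from the maximum. Let $n\to\infty$ and then $R'\to R$.
\end{proof}

\begin{theorem}\label{thm:single}
(One Robot) Let a robot be tied to one base $q$, and let $\beta$ be its shortest collision-free path from $a$ to $b$.
\begin{enumerate}
\item[(a)] For all $t$,
\begin{equation}
d(q,\beta(t))\le\max\{d(q,a),d(q,b)\}+\delta .
\end{equation}
\item[(b)] For every collision-free path $\omega$ from $a$ to $b$,
\begin{equation}
\max_t d(q,\beta(t))\le\max_t d(q,\omega(t)).
\end{equation}
\item[(c)] The set of configurations that can be reached from a given one by admissible motions is convex.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:escort} with $\eta$ constant. For a point robot it implies (b). Otherwise $\omega$ lies in the piece $Y_n$ of Lemma~\ref{lem:approx}. For large $n$, Lemma~\ref{lem:shortcut} with $\eta\equiv q$ gives
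\[
\max_t d(q,\beta_n(t))\le\max_t d_n(q,\omega(t)).
\]
By Dini's theorem, $d_n(q,\omega(t))$ tends to $d(q,\omega(t))$ uniformly in $t$. This proves (b).

Two reachable configurations are joined by an admissible motion through the given one. By (b), their shortest path is admissible as well. All its points are therefore reachable, which proves (c).
\end{proof}

\subsection{Proof of Convexity for Teams}

We need to merge timings that were chosen for different pairs of robots. The argument is the familiar one behind the triangle inequality for $D$.

\begin{lemma}\label{lem:merge}
Suppose each edge $vw$ of a finite forest carries a pair of timings $(f_{vw},f_{wv})$. Then there are timings $\varphi_v$, one for each vertex, such that for every edge $vw$ the curve $(\varphi_v,\varphi_w)$ stays in the image of the curve $(f_{vw},f_{wv})$.
\end{lemma}
\begin{proof}
We first show that any timings $f,f'$ admit timings $u,u'$ with $f\circ u=f'\circ u'$. For each $c\in[0,1]$, take the increasing diagonal of the rectangle $f^{-1}(c)\times f'^{-1}(c)$, which may be degenerate. Along the union of these diagonals both coordinates $x,y$ are nondecreasing. The intervals $f^{-1}(c)+f'^{-1}(c)$ are the values of a strictly increasing function of $c$ with its jumps filled in. So $x+y$ takes each value in $[0,2]$ exactly once on the union. Parametrising the union by $(x+y)/2$ gives $2$-Lipschitz timings $u,u'$ as required.

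Now grow each tree from one vertex by adding leaves. To attach $w$ to $v$, choose $u,u'$ with $\varphi_v\circ u=f_{vw}\circ u'$. Precompose all timings chosen so far with $u$, and put $\varphi_w=f_{wv}\circ u'$.
\end{proof}

\begin{theorem}\label{thm:team}
(Workspace Convexity up to a Slack) Let $a$ and $b$ be configurations of a team that are joined by a motion, and put $m_e=\max\{\ell_e(a),\ell_e(b)\}$. There is a direct motion from $a$ to $b$ along which the following bounds hold for all tethers and at all times.
\begin{enumerate}
\item[(a)] If $e$ ties robot $i$ to a base, then
\begin{equation}
\ell_e\le m_e+\delta_i .
\end{equation}
\item[(b)] If $e=ij$ is a bridge of $G$, then
\begin{equation}
\ell_e\le\max\{m_e,\ r_i+r_j\}+\delta_i+\delta_j .
\end{equation}
\item[(c)] If $e=ij$ lies on a cycle of $G$, then
\begin{equation}
\ell_e\le m_e+R_i+R_j .
\end{equation}
\end{enumerate}
\end{theorem}
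\begin{proof}
By Theorem~\ref{thm:single}(a), bound (a) holds for all timings.

\textit{Step 1: one bridge.} Let $e=ij$ be a bridge and put $M=\max\{m_e,r_i+r_j\}$. Choose $\lambda\in[0,1]$ with $\lambda M\ge r_i$ and $(1-\lambda)M\ge r_j$. Let $q_0$ be the point at fraction $\lambda$ along the initial tether $[a_i,h_ea_j]$. Let $q_1$ be the point at fraction $\lambda$ along the final tether $[b_i,h_eb_j]$. The path $h_e\beta_j$ is a shortest collision-free path of robot $j$. With $\eta=[q_0,q_1]$, Theorem~\ref{thm:escort} gives
\[
D(\beta_i,\eta)\le\lambda M+\delta_i,\quad
D(h_e\beta_j,\eta)\le(1-\lambda)M+\delta_j .
\]
Consequently
\begin{equation}\label{eq:bridge}
D(\beta_i,h_e\beta_j)\le M+\delta_i+\delta_j .
\end{equation}

\textit{Step 2: a reference geodesic for each robot.} Put $\gamma_i=[a_i,b_i]$. Theorem~\ref{thm:escort} with $m=0$ gives
\begin{equation}\label{eq:clock}
D(\beta_i,\gamma_i)\le r_i+\delta_i=R_i .
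\end{equation}

\textit{Step 3: merging.} Delete the bridges from $G$. In each remaining component, replace all edges by a star that joins its robots to a new vertex, called its clock. Then restore the bridges. The result is a forest. Give each bridge a pair of timings realising~\eqref{eq:bridge}. Give the edge from robot $i$ to its clock a pair realising~\eqref{eq:clock}. Lemma~\ref{lem:merge} yields a timing $\varphi_i$ for each robot and a timing for each clock. Bound (b) holds for the direct motion $(\beta_i\circ\varphi_i)$.

If $e=ij$ lies on a cycle, then $i$ and $j$ have the same clock. Let $s$ be the value of its timing at a given moment. The two robots are then within $R_i$ of $\gamma_i(s)$ and within $R_j$ of $\gamma_j(s)$, respectively. By (F2), $d(\gamma_i(s),h_e\gamma_j(s))\le m_e$. The triangle inequality gives (c).
\end{proof}

\begin{remark}
If robots $i$ and $j$ are disjoint at the start or at the goal, then $m_e\ge r_i+r_j$, because they contain discs of these radii about their attachment points. Bound (b) then reads $\ell_e\le m_e+\delta_i+\delta_j$.
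\end{remark}

\begin{corollary}\label{cor:forest}
Suppose that every robot is a centred disc or a point, that $G$ is a forest, and that $L_e\ge r_i+r_j$ for each edge $e=ij$. Then the workspace is convex, for any choice of base tethers.
\end{corollary}
\begin{proof}
All $\delta_i$ vanish and all edges are bridges. For admissible $a$ and $b$, each bound in Theorem~\ref{thm:team} is at most $L_e$.
\end{proof}

\section{Solutions to the Problems}\label{sec:solutions}

The results above reduce both problems, the second under a condition on the limits, to untethered path shortening. We make no claim about running times.

\subsection{Reconfiguration of One Robot}

\begin{corollary}
In Problem~\ref{prob:single}, either the untethered shortest path $\beta$ is the optimal solution, or there is no admissible motion. The first case holds whenever both end configurations use at most $L-\delta$ of a tether with limit $L$.
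\end{corollary}
\begin{proof}
If any motion is admissible, then so is $\beta$ by Theorem~\ref{thm:single}(b), and no motion is shorter. The last claim is Theorem~\ref{thm:single}(a).
\end{proof}

The single-goal, multi-goal and travelling salesman solvers of~\cite{Yang} first list the admissible configurations at each goal, and then join them by untethered shortest paths. When these lists are finite, as they are there, one extra step extends the solvers to every footprint in our model. Discard each goal configuration whose shortest path from the start is inadmissible. By Theorem~\ref{thm:single}(b), it cannot be reached at all. By Theorem~\ref{thm:single}(c), the shortest paths between the remaining configurations need no further tether check.

\subsection{Reconfiguration of a Team}

\begin{corollary}
Suppose each limit $L_e$ is at least the corresponding bound in Theorem~\ref{thm:team}. Then one direct motion solves Problem~\ref{prob:team} for all the allowed costs simultaneously. Under the hypotheses of Corollary~\ref{cor:forest}, this is the case in every instance.
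\end{corollary}
\begin{proof}
The motion of Theorem~\ref{thm:team} is admissible, and it minimises the path length of every robot.
\end{proof}

Each path can thus be shortened on its own. The robots interact only through the timings, which are assembled from Fr\'echet matchings of two paths at a time.

\section{Extremal Examples}\label{sec:examples}

In each example, $\Mf$ is a large open disc with finitely many poles removed. The space $X$ then contains lifts of the poles. Near a lifted pole it is a cone whose polar angle ranges over $\mathbb{R}$. By (F2), a chain of segments is a geodesic if consecutive segments meet at lifted poles with angle at least $\pi$. A lifted ray that runs from a pole to the outer circle, avoiding the other poles, separates $\Mt$ into two parts.

\subsection{A Tether to a Base}

\begin{theorem}\label{thm:sharp1}
For every star-shaped footprint there are an environment, a base $q$, and configurations $a,b$ joined by a motion, such that every motion from $a$ to $b$ uses at least $\max\{d(q,a),d(q,b)\}+\delta$ of tether. Hence, for a star-shaped robot tied to a base, the whole workspace is convex for all environments and limits if and only if the robot is a centred disc.
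\end{theorem}
\begin{proof}
Place one pole at the centre of the disc, and use polar coordinates $(u,\theta)$ on $\Mt$. Let $\rho$ be the radial function of $-K$. Away from the outer circle, $(u,\theta)$ is collision-free exactly when $u\ge\rho(\theta)$. Take $q=(R,0)$. At a point with $\theta\ge\pi$ the tether has length $R+u$.

Choose $\theta_0\ge\pi$ with $\rho(\theta_0)=r$. Put $a=(r,\theta_0)$ and $b=(r,\theta_0+2\pi)$. These points are joined by two radial segments and an arc with $u=R$, all of which are collision-free. Both have tether length $R+r$. Every motion between them passes an angle in $[\theta_0,\theta_0+2\pi]$ at which $\rho=R$. There the tether length is at least $2R=(R+r)+\delta$.

If $\delta>0$, the workspace with limit $R+r$ is therefore not convex. If $\delta=0$, Theorem~\ref{thm:single}(a) gives convexity.
\end{proof}

\subsection{A Tether between Two Robots}

One might hope that two robots could take turns in using a slack of $\max\{\delta_1,\delta_2\}$. In the next example both need their slack along a long stretch.

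\begin{theorem}\label{thm:sharp2}
Let two star-shaped robots be joined by one tether $e$. There are fixed headings, an environment, and configurations $a,b$ joined by a motion, such that $m_e\ge r_1+r_2$ and every direct motion reaches $\ell_e\ge m_e+\delta_1+\delta_2$.
\end{theorem}
\begin{proof}
Choose the headings so that the radial function of $-K_1$ equals $R_1$ in the direction $(-1,0)$, and that of $-K_2$ equals $R_2$ in the direction $(1,0)$. Put $S=R_1+R_2$, $W=3S$ and $H=30S$. Place poles at the corners of the rectangle $[0,W]\times[0,H]$, and lift the rectangle to $X$. Let $o$ and $o'$ be its corners above $(0,0)$ and $(0,H)$. Measure polar angles so that the rectangle occupies $[0,\pi/2]$ at $o$ and $[-\pi/2,0]$ at $o'$.

Let $a_1$ be a collision-free point at distance $r_1$ from $o$, with angle in $(\pi,3\pi]$. Let $b_1$ be a collision-free point at distance $r_1$ from $o'$, with angle in $[-3\pi,-\pi)$. Consider the leftward rays from $o$ at angle $\pi$ and from $o'$ at angle $-\pi$. Let $z$ and $z'$ be their points at distance $R_1$ from the poles. The vertical segment $[z,z']$ is collision-free. A radial segment and a circular arc join $a_1$ to $z$ without collision, with total length less than $8R_1$. The same holds for $z'$ and $b_1$.

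The shortest path $\beta_1$ must meet the first ray and then the second. Theorem~\ref{thm:escort} with $\eta=[o,o']$ shows that it stays within $R_1$ of $[o,o']$. The only collision-free points of the rays within this distance are $z$ and $z'$. Subpaths of $\beta_1$ are shortest, so $\beta_1$ consists of $[z,z']$ and two end parts of length less than $8R_1$.

Choose $a_2$ and $b_2$ in the mirrored way at the other two corners. Then $\beta_2$ consists of a vertical segment with abscissa $W+R_2$ and two end parts of length less than $8R_2$. Let $h_e$ be the identity. Paths along the horizontal sides give $m_e\le W+r_1+r_2$. Distances in the plane give $m_e\ge W-r_1-r_2\ge r_1+r_2$.

In a direct motion, consider a moment when robot 1 is above $(-R_1,H/2)$. If robot 2 is on its vertical segment, the planar distance between the robots is at least $W+S$. If it is on an end part, that distance is at least $H/2-8R_2\ge7S>W+S$. In both cases
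\[
\ell_e\ge W+R_1+R_2\ge m_e+\delta_1+\delta_2 . \qedhere
\]
\end{proof}

\subsection{A Cycle of Tethers}

\begin{theorem}\label{thm:sharp3}
Let $k\ge2$ centred discs, of arbitrary positive radii $r_i$, be tethered in a cycle. There are an environment and configurations $a,b$ joined by a motion, such that $m_e\ge r_i+r_j$ for each tether $e=ij$ and the following holds. In every motion from $a$ to $b$, direct or not, some tether $e=ij$ reaches $\ell_e\ge m_e+r_i+r_j$.
\end{theorem}
\begin{proof}
Put $W=10\max_i r_i$. Place poles at the vertices of a regular $k$-gon with side $W$ and interior angle $\alpha=\pi-2\pi/k$. For $k=2$ the polygon is a segment traversed twice. Follow its sides periodically. At each pole, pass through the interior angle and make one more full turn in the same sense. This curve lifts to a chain of segments $[o_{j-1},o_j]$, $j\in\mathbb{Z}$, with angle $2\pi+\alpha$ at each lifted pole $o_j$. The chain is a geodesic, and a deck transformation $h$ shifts it by $k$ segments.

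Let $\chi_j$ be the ray from $o_j$ that bisects this angle. It makes the angle $\pi+\alpha/2\ge\pi$ with both adjacent segments. Its projection points away from the polygon, so it reaches the outer circle and separates $\Mt$.

For $1\le j\le k$, robot $j$ starts on the chain at distance $W/3$ before $o_j$, and ends at distance $W/3$ before $o_{j+1}$. It can get there by following the chain and passing $o_j$ on an arc of radius $r_j$. Write $x_j$ for its position, and put $x_0=h^{-1}x_k$ and $r_0=r_k$. The tethers join $x_{j-1}$ to $x_j$. Each has length $W$ at the start and at the goal.

In any motion, each $x_j$ must reach $\chi_j$. Consider the first moment at which some $x_j$, $1\le j\le k$, lies on $\chi_j$. Then $x_{j-1}$ has not yet passed $\chi_{j-1}$, whereas $x_j$ lies beyond that ray. So every path in $\Mt$ from $x_{j-1}$ to $x_j$ meets $\chi_{j-1}$ at some point $y$. The chain $y,o_{j-1},o_j,x_j$ is a geodesic. Hence the path has length at least
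\[
d(x_{j-1},y)+d(y,o_{j-1})+W+d(o_j,x_j).
\]
Each disc keeps at least its radius from every pole, so this is at least $r_{j-1}+W+r_j$.
\end{proof}

\begin{corollary}
Consider a team of centred discs of positive radii. Its workspace is convex for all environments, tether layouts and limits with $L_e\ge r_i+r_j$ on the edges $e=ij$ if and only if its tether graph is a forest.
\end{corollary}
\begin{proof}
For a forest, apply Corollary~\ref{cor:forest}. Otherwise apply Theorem~\ref{thm:sharp3} to one cycle, with limits $L_e=W$ on that cycle. Keep the other robots still and give the other tethers large limits. The two configurations are admissible, but no admissible motion joins them.
\end{proof}

This separates discs from points. Point robots moving at constant speeds need no slack on any tether graph, by (F2). For discs, no rule that times each robot from its own path alone can avoid slack for all tethered pairs, because it would then also avoid slack on a cycle.

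\section{Conclusion}\label{sec:conclusion}

Workspace convexity extends from one centred disc to translating robots with connected footprints, and to teams of them, at the cost of a slack that depends only on the robots at the ends of each tether. A base tether needs at most $R-r$. A bridge between initially disjoint robots needs at most the sum of two such terms. Both amounts are optimal for star-shaped footprints, the second in the worst case over fixed headings. A tether on a cycle needs at most $R_i+R_j$, which is optimal for centred discs.

The optimal slack on cycles of non-circular robots is not determined here. Robots that rotate while moving, and contacts among robots and tethers, also remain to be treated.

\end{document}
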